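# Optimal Structured Abstention via the Pairwise Lovász Hinge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász hinge is a low-dimensional convex surrogate that is consistent for submodular losses on binary labels, provided predictions may abstain. Whether it has a meaningful counterpart for multiclass losses such as mean intersection over union has remained open. We determine what abstention can achieve for every set of classes encoded in bits. Adding one term to the Lovász hinge, which penalizes conflicts between pairs of bits, gives a surrogate that is consistent for a conflict-free abstain problem. For mean intersection over union, each pixel then receives a class or a shortlist of classes. Our main result is that this problem is the tightest possible. Consider any rule for pricing a finite menu of abstentions that is monotone in the loss and unaffected by renaming or duplicating items or by adding irrelevant ones. If it is tighter on even one instance, then it requires convex surrogates of exponential dimension. We also prove a dichotomy. Surrogates of subexponential dimension can abstain without excluding every Bayes-optimal prediction, and within a constant factor of the Bayes risk, exactly when the encoded classes are closed under bitwise majority.

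**Keywords:** Structured Prediction, Consistency, Abstention, Convex Calibration Dimension, Submodularity

## 1 Introduction

In semantic segmentation and related tasks, a model labels $k$ items at once and is scored by a submodular function of its mistakes. One would like to train it with a surrogate loss that is convex, consistent, and of dimension growing slowly in $k$. These requirements conflict. Already for the binary Jaccard loss, every consistent convex surrogate has dimension at least $2^{k-1}$ (Zhang, 2026).

Finocchiaro, Frongillo, and Nueve (2025) showed that abstention offers a way out. The $k$-dimensional Lovász hinge of Yu and Blaschko (2020) is consistent for a variant of the binary problem in which any set of items may be left undecided. They extended this result to multiclass losses that depend only on which items are wrong. That class excludes one-vs-all losses such as mean Jaccard, the loss behind the Lovász–Softmax (Berman et al., 2018). For these, their target admits contradictory predictions, such as two classes for one pixel. They left open whether such predictions can be removed, and whether the hinge is consistent for any sensible variant of mean Jaccard.

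Behind these questions lies a general one. A designer may offer any menu of abstentions, such as a reject symbol, shortlists, or confidence levels, and may price them in many ways. Cheap abstention is easy to learn but says little about the original problem. What is the tightest abstain problem that still has a low-dimensional consistent convex surrogate?

We answer this question for every encoding of the classes in bits. We first add a single term to the Lovász hinge and show that the result embeds a conflict-free abstain problem, which settles both questions about mean Jaccard (§3). We then prove that this problem is the tightest one. Any abstention scheme that improves on it anywhere, and satisfies three natural conditions, needs exponential dimension (§4). In effect, constraints on two bits of a label can be enforced in linear dimension, while no constraint beyond these can be enforced. Finally, we show that abstention can be made safe for the original loss exactly when the encoded classes are closed under majority (§5).

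The positive results build on half-integrality and persistence for constraints on two variables (Nemhauser and Trotter, 1975; Hochbaum et al., 1993; Iwata and Nagano, 2009; Kolmogorov, 2012). Our main contribution is the converse. An abstention scheme is a discrete relaxation in the sense of Iwata et al. (2016), and the closest earlier converses fix the type of relaxation in advance. Kolmogorov (2012) finds the tightest bisubmodular relaxation of a quadratic function, and Hirai and Iwamasa (2016) characterize the existence of $k$-submodular relaxations through a majority operation. We allow any finite menu and any convex surrogate. In spirit, the result resembles the theorem of Barto et al. (2021) that some tractable promise problems have no tractable finite relaxation.

## 2 Background

We first fix notation, recall the binary theory, and state the tool behind our lower bounds.

### 2.1 Notation

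Let $[k]=\{1,\dots,k\}$. A *code* is a set $Q\subseteq\{-1,1\}^d$ in which every bit takes both values. Its elements represent the classes. A label $y\in\mathcal Y=Q^k$ assigns a class to each of $k$ *items*, and we view it as a sign vector indexed by $E=[k]\times[d]$. The same notation applies to any finite set of items.

We write $\odot$ for the coordinatewise product, $\{u<c\}$ for the set of coordinates of $u$ below $c$, and $\mathrm{mis}(r,y)=\{r\odot y<0\}$. For a loss $\ell$ and a distribution $p$ on labels, $\ell(r;p)$ is the expected loss of $r$. The Bayes risk is $\underline\ell(p)=\inf_r\ell(r;p)$, and the regret is $\mathrm{Reg}_\ell(r;p)=\ell(r;p)-\underline\ell(p)$.

### 2.2 Submodular losses and the Lovász hinge

A *polymatroid* is a nondecreasing submodular function $f:2^E\to\mathbb R_+$ with $f(\varnothing)=0$. Its Lovász extension is
$$F(x)=\int_0^\infty f(\{x>t\})\,dt,\qquad x\in\mathbb R_+^E .$$
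It is convex and polyhedral (Lovász, 1983). It is also nondecreasing and $f(E)$-Lipschitz for $\|\cdot\|_\infty$.

A collection $\vec f=(f_y)_{y\in\mathcal Y}$ of polymatroids defines the *original problem*, with predictions $r\in Q^k$ and loss $\ell^{\vec f}(r,y)=f_y(\mathrm{mis}(r,y))$. We also use this formula for arbitrary sign vectors $r$. The Lovász hinge and the structured abstain loss are
$$L^{\vec f}(u,y)=\tfrac12F_y\big((\mathbf 1-u\odot y)_+\big),\qquad u\in\mathbb R^E,$$
$$\ell^{\vec f}_{\rm abs}(v,y)=\tfrac12 f_y(\{v\odot y<0\})+\tfrac12 f_y(\{v\odot y\le0\}),\qquad v\in\{-1,0,1\}^E .$$
A zero in $v$ is an abstention on that bit. We include the factor $\frac12$ so that both losses equal $\ell^{\vec f}$ on sign vectors.

Finocchiaro et al. (2025) prove that $L^{\vec f}$ *embeds* $\ell^{\vec f}_{\rm abs}$ in the sense of Finocchiaro et al. (2024). That is, the two losses agree on the target predictions, and for every $p$ one of these predictions minimizes $L^{\vec f}(\cdot\,;p)$.

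### 2.3 Running examples

**Binary codes.** Taking $Q=\{-1,1\}^d$ gives the binary problem, as well as the compact multiclass encoding of Ramaswamy et al. (2018).

**One-hot codes.** Let $d=C\ge3$, and encode class $c$ by the vector whose only $+1$ is in position $c$. A loss is *one-vs-all* if
$$f_y(S)=\sum_c g_{c,y}(\{i:(i,c)\in S\})$$
for polymatroids $g_{c,y}$. Mean Jaccard loss, which is one minus mean intersection over union, has $g_{c,y}(S)=\frac1C|S|/|S\cup Y_c|$. Here $Y_c$ is the set of items of class $c$, and $0/0=0$.

**Rankings and taxonomies.** A ranking is encoded by its pairwise comparisons. A node of a taxonomy is encoded by the set of edges on its path from the root.

### 2.4 Calibration and prediction dimension

A *convex surrogate of dimension $n$* is a function $L:\mathbb R^n\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument.

**Definition 1 (Calibration).** Let $\mathcal R$ be finite, and let $\gamma(p)\subseteq\mathcal R$ be the set of predictions acceptable for $p$. A surrogate $L$ with link $\psi:\mathbb R^n\to\mathcal R$ is *calibrated for $\gamma$* if, for all $p$,
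$$\inf_{u:\,\psi(u)\notin\gamma(p)}L(u;p)>\underline L(p).$$
It is calibrated for a loss $\ell$ if this holds with $\gamma(p)=\arg\min_r\ell(r;p)$.

For finite targets, calibration is equivalent to consistency (Ramaswamy and Agarwal, 2016). The next lemma is a form of the dimension bounds of that paper and of Finocchiaro et al. (2021). We prove it in §A.1.

**Lemma 2.** Let $(L,\psi)$ be convex of dimension $n$ and calibrated for $\gamma$, and let $p$ have support $\Sigma$.

1. There are a prediction $r$ and a linear subspace $H\subseteq\mathbb R^\Sigma$ of codimension at most $n$, with $p\in H$, such that $r\in\gamma(q)$ for every distribution $q\in H$ with support $\Sigma$.
2. If the pair is calibrated for $\ell$, then the matrix $(\ell(v,y))_{v\in\gamma(p),\,y\in\Sigma}$ has rank at most $n+1$.

## 3 The pairwise Lovász hinge embeds a conflict-free abstain problem

We first show that the Lovász hinge itself cannot avoid contradictory predictions (§3.1). We then modify it (§3.2) and relate the new target to the original problem (§3.3).

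### 3.1 Contradictory predictions are not dominated

**Example 1.** Take mean Jaccard loss with $C=3$ and $k=5$. Let $p$ be uniform on the class assignments
$$(1,1,3,2,3),\quad(1,1,3,2,2),\quad(2,1,3,2,3),\quad(2,1,1,2,3).$$
The loss $\ell^{\vec f}_{\rm abs}$ is minimized separately for each class. For class 1, the bits of items 2, 4, and 5 are constant, and predicting them correctly never increases the loss. The contribution of class 1 to the risk, multiplied by $144$, is then as follows.

| | $v_{3,1}=-1$ | $v_{3,1}=0$ | $v_{3,1}=1$ |
|---|---|---|---|
| $v_{1,1}=1$ | 14 | 17 | 20 |
| $v_{1,1}=0$ | 16 | 16 | 21 |
| $v_{1,1}=-1$ | 18 | 20 | 22 |

Every optimal prediction therefore has $v_{1,1}=1$. The same computation for class 2 gives $v_{1,2}=1$. Thus every optimal prediction assigns item 1 to two classes.

### 3.2 The surrogate and its link

A *literal* is a pair $e=(b,s)\in[d]\times\{-1,1\}$, with negation $\bar e=(b,-s)$. For $x\in\mathbb R^d$, let $x_e=sx_b$. Write $e\preceq e'$ if $q_e\le q_{e'}$ for all $q\in Q$. This preorder records the implications between pairs of bits, and $e\preceq e'$ holds exactly when $\bar e'\preceq\bar e$. Define
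$$P_Q=\{x\in[-1,1]^d: x_e\le x_{e'}\text{ whenever }e\preceq e'\},$$
$$\mathcal V_Q=P_Q\cap\{-1,0,1\}^d,\qquad \bar Q=P_Q\cap\{-1,1\}^d\supseteq Q .$$

**Definition 3.** The *pairwise abstain loss* $\ell^{\vec f}_Q$ is the restriction of $\ell^{\vec f}_{\rm abs}$ to $\mathcal V_Q^k$. The *pairwise Lovász hinge* on $\mathbb R^{dk}$ is
$$L_Q^{\vec f}(u,y)=L^{\vec f}(u,y)+\tfrac14f_y(E)\,\mathrm{viol}(u),\qquad \mathrm{viol}(u)=\max_{i\in[k]}\max_{e\preceq e'}\,(u_{i,e}-u_{i,e'}).$$

The function $\mathrm{viol}$ is convex and nonnegative, and it vanishes on $P_Q^k$.

To build a link, we first repair the conflicts in $u$ by setting
$$\tilde u_{i,e}=\tfrac12\Big(\max_{e'\preceq e}u_{i,e'}+\min_{e'\succeq e}u_{i,e'}\Big).$$
Since $\tilde u_{i,\bar e}=-\tilde u_{i,e}$, this defines a vector $\tilde u\in\mathbb R^E$. Let $\hat u$ be its clipping to $[-1,1]^E$. For $\tau\in(0,1)$, let $\psi_\tau(u)$ equal $\mathrm{sign}(\hat u)$ where $|\hat u|>\tau$, and $0$ elsewhere. The entries of $|\hat u|$ cut $[0,1]$ into at most $dk+1$ intervals. We set $\psi(u)=\psi_\tau(u)$, where $\tau$ is the midpoint of a longest one. These links do not depend on $\vec f$.

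**Lemma 4.** For all $u$ and $\tau$, we have $\psi_\tau(u)\in\mathcal V_Q^k$. Moreover, for all $y$,
$$\int_0^1\ell^{\vec f}_Q(\psi_\tau(u),y)\,d\tau\le L_Q^{\vec f}(u,y).$$

**Proof.** Both terms defining $\tilde u_{i,e}$ are nondecreasing along $\preceq$. Clipping and thresholding are odd nondecreasing maps, so they preserve this property. Hence $\psi_\tau(u)\in\mathcal V_Q^k$.

The maximum exceeds $u_{i,e}$ by an amount in $[0,\mathrm{viol}(u)]$, and the minimum falls short of it by such an amount. Thus $\|\tilde u-u\|_\infty\le\frac12\mathrm{viol}(u)$, and the Lipschitz bound gives $L^{\vec f}(\tilde u,y)\le L^{\vec f}_Q(u,y)$. Since $\mathbf 1-\hat u\odot y\le(\mathbf 1-\tilde u\odot y)_+$, clipping does not increase $L^{\vec f}$. Finally, the integral in the statement equals
$$\tfrac12\int_0^1\big[f_y(\{\hat u\odot y<-\tau\})+f_y(\{\hat u\odot y\le\tau\})\big]d\tau=\tfrac12\int_0^2f_y(\{\mathbf 1-\hat u\odot y>t\})\,dt=L^{\vec f}(\hat u,y).\qquad\blacksquare$$

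**Theorem 5.** For every code $Q$ and collection $\vec f$, the convex loss $L_Q^{\vec f}$ embeds $\ell_Q^{\vec f}$. For all $u$ and $p$,
$$\frac{\mathrm{Reg}_{\ell_Q^{\vec f}}(\psi(u);p)}{dk+1}\le\int_0^1\mathrm{Reg}_{\ell_Q^{\vec f}}(\psi_\tau(u);p)\,d\tau\le\mathrm{Reg}_{L_Q^{\vec f}}(u;p).$$
In particular, $(L_Q^{\vec f},\psi)$ is calibrated for $\ell_Q^{\vec f}$.

**Proof.** The two losses agree on $\mathcal V_Q^k$, so by Lemma 4 they have the same Bayes risk. This gives the embedding and the second inequality. For the first, regrets are nonnegative and $\psi_\tau(u)=\psi(u)$ on an interval of length at least $1/(dk+1)$. Calibration follows because the target is finite. ∎

### 3.3 Committed bits are optimal for the original loss

A *completion* of $v\in\mathcal V_Q^k$ is an element of $\bar Q^k$ that agrees with $v$ wherever $v\ne0$. The next result is a quantitative form of the autarky property of bisubmodular functions (Kolmogorov, 2012).

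**Proposition 6.** Let $v\in\mathcal V_Q^k$. Every completion $r'$ of $v$ satisfies $\ell^{\vec f}(r',y)\le2\ell^{\vec f}_Q(v,y)$. For every $p$, some completion $r'$ satisfies
$$\ell^{\vec f}(r';p)\le\min_{r\in\bar Q^k}\ell^{\vec f}(r;p)+2\,\mathrm{Reg}_{\ell_Q^{\vec f}}(v;p).$$

**Proof.** The first claim follows from $\mathrm{mis}(r',y)\subseteq\{v\odot y\le0\}$.

For the second, let $r$ attain the minimum and put $u=\frac23v+\frac13r$. Then $u\in P_Q^k$, so $\hat u=u$. For every $\tau<\frac13$, the prediction $r'=\psi_\tau(u)$ equals $v$ where $v\neq0$ and equals $r$ elsewhere. It is therefore a completion of $v$. Lemma 4 and convexity give
$$\tfrac13\ell^{\vec f}(r';p)+\tfrac23\underline{\ell}^{\vec f}_Q(p)\le L_Q^{\vec f}(u;p)\le\tfrac23\ell_Q^{\vec f}(v;p)+\tfrac13\ell^{\vec f}(r;p),$$
which rearranges to the claim. ∎

For one-hot codes, the constraints of $P_Q$ are $x_c+x_{c'}\le0$ for $c\neq c'$. An element of $\mathcal V_Q$ is either a class or a vector with no $+1$. In the latter case its zeros form a *shortlist* of classes that have not been ruled out. The set $\bar Q$ adds only the vector $-\mathbf 1$, which leaves the item unlabeled. For mean Jaccard loss we have $f_y(E)=1$, so
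$$L_Q^{\vec f}(u,y)=L^{\vec f}(u,y)+\tfrac14\max_{i\in[k]}\big(u_{i,[1]}+u_{i,[2]}\big)_+,\tag{1}$$
where $u_{i,[1]}$ and $u_{i,[2]}$ are the two largest scores of item $i$. This loss can be evaluated in $O(Ck\log k)$ time by sorting.

**Corollary 7.** The surrogate (1) is calibrated for mean Jaccard loss with shortlists. Let $v$ be optimal for this target under $p$.

1. Among segmentations that may leave pixels unlabeled, some optimal one gives each committed pixel its class in $v$, and gives each other pixel a shortlisted class or none.
2. The risk of $v$ is between $\frac12$ and $1$ times the Bayes risk of mean Jaccard loss over complete segmentations.

**Proof.** Only the lower bound in the second part remains. Mean Jaccard loss is a metric on sign vectors (Levandowsky and Winter, 1971). Given labels $y$ and $y'$, fill the zeros of $v$ once from $y$ and once from $y'$. Averaging the triangle inequalities through these two points gives $\ell^{\vec f}(y',y)\le\ell^{\vec f}_Q(v,y)+\ell^{\vec f}_Q(v,y')$. Now draw $y$ and $y'$ independently from $p$. ∎

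## 4 Tightness among all abstention schemes

The target $\ell_Q^{\vec f}$ sees $Q$ only through pairs of bits. It ignores that every pixel has some class, and that rankings are transitive. One might hope to recover some of this information with a richer menu or different prices. We show that any such improvement costs exponential dimension.

After stating the theorem (§4.1), we split items into copies so that different bits can read different predictions (§4.2). Low dimension then forces the menu to carry averaging operations (§4.3). On a finite menu, these operations turn pairwise agreement between bits into full agreement at no cost (§4.4). The theorem follows in §4.5.

### 4.1 Abstention schemes

Let $\sigma:J\to I$ be a map of item sets, and let $g$ be a polymatroid on $J\times[d]$. Then
$$g^\sigma(S)=g(\{(j,b):(\sigma(j),b)\in S\})$$
is a polymatroid on $I\times[d]$. It is the loss $g$ when each item $j$ is a copy of $\sigma(j)$.

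**Definition 8.** An *abstention scheme* for up to $K$ items consists of a finite *menu* $D\supseteq Q$ and numbers $\Lambda(f,v,y)\ge0$. These are defined for every item set $I$ with $|I|\le K$, every polymatroid $f$ on $I\times[d]$, and all $v\in D^I$ and $y\in Q^I$. They must satisfy the following conditions.

- **(A1)** $\Lambda(f,r,y)=f(\mathrm{mis}(r,y))$ for all $r\in Q^I$.
- **(A2)** If $f\le f'$, then $\Lambda(f,v,y)\le\Lambda(f',v,y)$.
- **(A3)** $\Lambda(g,v\circ\sigma,y\circ\sigma)=\Lambda(g^\sigma,v,y)$ for every map $\sigma:J\to I$.

The scheme assigns to $\vec f$ the target $\Lambda^{\vec f}(v,y)=\Lambda(f_y,v,y)$.

Condition (A3) says that prices do not change when we rename items, add items that the loss ignores, or duplicate items, as in upsampling an image. The menu needs no structure, and $\Lambda$ need not be linear or continuous in $f$.

For example, any finite $D$ with $Q\subseteq D\subseteq[-1,1]^d$ gives a scheme with $\Lambda(f,v,y)=\frac12F(\mathbf 1-v\odot y)$. This covers $\ell_Q^{\vec f}$, both one-hot targets discussed by Finocchiaro et al. (2025), and the Lovász–Softmax with probabilities restricted to a grid. Another scheme charges $f(\text{wrong bits})+\alpha f(\text{abstained bits})$. A fixed fee per abstained item is not a scheme, since it violates (A3).

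By (A1), the Bayes risk of a scheme is at most that of the original problem. The difference is the discount granted for abstaining, so a scheme with larger Bayes risk is *tighter*.

**Theorem 9.** Let $\Lambda$ be an abstention scheme for up to $K$ items, with a menu of size $M$. Suppose that
$$\underline\Lambda^{\vec f}(p)>\underline\ell^{\vec f}_Q(p)$$
for some $\vec f$ and $p$ on $k$ items. Then there is a collection $\vec g$ on $K$ items such that every convex surrogate calibrated for $\Lambda^{\vec g}$ has dimension at least
$$\beta=2^{K/(3dk^2M^5)-2}-2 .$$
The same holds if $\Lambda$ is defined only for one-vs-all losses, and $\vec g$ is then one-vs-all.

Call a scheme *subexponential* if it has one menu for all numbers of items, and its targets on $K$ items have calibrated convex surrogates of dimension $2^{o(K)}$. Theorems 5 and 9 give the following.

**Corollary 10.** For every code $Q$, the pairwise abstain loss is the tightest subexponential scheme, simultaneously for all $\vec f$ and $p$. It has a calibrated convex surrogate of dimension $dk$.

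For the rest of this section, fix $\Lambda$, $k$, $\vec f$, and $p$. Assume that every $\Lambda^{\vec g}$ on $K$ items has a calibrated convex surrogate of dimension less than $\beta$. We must show that $\underline\Lambda^{\vec f}(p)\le\underline\ell^{\vec f}_Q(p)$. The assumption forces $\beta>0$, so $K>9dk^2M^5$, and all item sets below have size at most $K$.

### 4.2 Splitting items

Let $J$ be an item set with a map $\iota:J\to[k]$. Let $T=(T_{i,b})$ be a family of nonempty sets $T_{i,b}\subseteq\iota^{-1}(i)$. For $X\subseteq J\times[d]$, define
$$f_y^T(X)=f_y\big(\{(i,b):(j,b)\in X\text{ for some }j\in T_{i,b}\}\big).$$
Thus bit $(i,b)$ counts as wrong if it is wrong in any copy listed in $T_{i,b}$. The inner set map preserves unions and $f_y$ is nondecreasing, so $f^T_y$ is a polymatroid. Both this operation and $g\mapsto g^\sigma$ preserve the one-vs-all form, which will give the last sentence of Theorem 9.

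A *state* is a family $S=(S_{i,b})_{(i,b)\in E}$ of nonempty subsets of $D$. A prediction $v\in D^J$ determines the state $v(T)$, given by $v(T)_{i,b}=\{v_j:j\in T_{i,b}\}$. A sign vector $s\in\{-1,1\}^E$ determines the state $Q(s)$, given by $Q(s)_{i,b}=\{q\in Q:q_b=s_{i,b}\}$.

**Lemma 11.** For each $y\in Q^k$, there is a function $w_y$ on states with the following properties.

1. $\Lambda(f_y^T,v,y\circ\iota)=w_y(v(T))$ for all $J$, $\iota$, $T$, and $v$.
2. $w_y(Q(s))=f_y(\mathrm{mis}(s,y))$ for all sign vectors $s$.
3. If $v\in D^k$ has $v_i\in S_{i,b}$ for all $i$ and $b$, then $\Lambda^{\vec f}(v,y)\le w_y(S)$.

**Proof.** Consider the item set $[k]\times D$, where item $(i,a)$ has label $y_i$ and prediction $a$. Let $w_y(S)$ be the value of $\Lambda$ there for the polymatroid given by the family $(\{i\}\times S_{i,b})$. Part 1 is (A3) for the map $\sigma(j)=(\iota(j),v_j)$.

For part 2, apply part 1 to the items $[k]\times Q$, with prediction $(i,q)\mapsto q$ and family $(\{i\}\times Q(s)_{i,b})$. Then use (A1).

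For part 3, apply part 1 with $J=[k]$ and $T_{i,b}=\{i\}$. This shows that $\Lambda^{\vec f}(v,y)$ is the value of $w_y$ on the state with entries $\{v_i\}$. By (A2), $w_y$ is nondecreasing under inclusion. ∎

### 4.3 Low dimension yields averaging operations

An *$m$-ary operation* is a map $\phi:[k]\times D^m\to D$. It is *symmetric* if permuting its last $m$ arguments has no effect. It acts on states by
$$\phi(S^1,\dots,S^m)_{i,b}=\{\phi(i,x):x\in S^1_{i,b}\times\dots\times S^m_{i,b}\}.$$
The distributions in the next lemma are symmetric fractional polymorphisms. Thapper and Živný (2016) show that such objects govern the computational complexity of finite-valued constraint problems. Here we derive them from a bound on dimension.

**Lemma 12.** For each $m\in\{2,3\}$, there is a random symmetric $m$-ary operation $\phi$ such that, for all labels $y$ and states $S^1,\dots,S^m$,
$$\mathbb E\,w_y(\phi(S^1,\dots,S^m))\le\frac1m\sum_{t=1}^m w_y(S^t).\tag{2}$$

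**Proof.** *Reduction to a symmetric minimizer.* Let $\lambda$ be a distribution on tuples $(y,S^1,\dots,S^m)$. By the minimax theorem, it suffices to find a symmetric operation that satisfies (2) on average over $\lambda$. For symmetric $\phi$, neither side of (2) depends on the order of the states. We may therefore assume that $\lambda$ is invariant under reordering them.

For an arbitrary operation $\phi$, let $\Phi(\phi)=\mathbb E_\lambda w_y(\phi(S^1,\dots,S^m))$. The function $\Phi$ is invariant under permuting the last $m$ arguments of $\phi$. The projection $\phi(i,x)=x_1$ attains the $\lambda$-average of the right side of (2). It thus suffices to show that $\Phi$ has a symmetric minimizer.

*A problem on $K$ items.* Let $N=\lfloor K/(3dkM^3)\rfloor$ and $J=[k]\times D^m\times[N]$, and let $\iota$ be the first projection. Then $|J|\le K/(3d)$. A prediction on $J$ is a list $(\phi_1,\dots,\phi_N)$ of operations, one for each *block* $\nu\in[N]$.

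Call a pair $(y,T)$ as in §4.2 a *term*. There are at most $2^{dk+d|J|}\le2^{2K/3}$ terms. Add $K-|J|\ge2K/3$ further items. Give each term its own label, which equals $y\circ\iota$ on $J$ and identifies the term on the added items. Let $\vec g$ assign to this label the polymatroid $f_y^T$, ignoring the added items. All other labels receive the zero polymatroid. By (A3) and Lemma 11, the loss of a prediction $v$ on the term $(y,T)$ is $w_y(v(T))$.

Define a distribution $P_0$ on terms as follows. Draw a tuple from $\lambda$ and a uniform block $\nu$, and take $T_{i,b}=\{i\}\times\prod_tS^t_{i,b}\times\{\nu\}$. The risk under $P_0$ is $\frac1N\sum_\nu\Phi(\phi_\nu)$. Let $P_1$ be uniform on all terms, and put $P=(1-\delta)P_0+\delta P_1$.

For small enough $\delta>0$, every block of every Bayes prediction for $P$ minimizes $\Phi$. Fix such a $\delta$ and a Bayes prediction $v$, with blocks $\phi_1,\dots,\phi_N$. Permuting the arguments separately in each block preserves the risk under both $P_0$ and $P_1$. It therefore produces further Bayes predictions.

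*Interchangeable symbols.* Let $A_i\subseteq D$ be the set of values of $v$ on $\iota^{-1}(i)$. Call a state *available* if $S_{i,b}\subseteq A_i$ for all $i$ and $b$. For $a,a'\in A_i$, write $a\sim_i a'$ if the following holds for all $y$, all $b$, and all available $S$: whenever $S_{i,b}$ contains one of $a,a'$, adding the other leaves $w_y(S)$ unchanged.

This relation is reflexive and symmetric. It is also transitive. If $a\sim_ia'\sim_ia''$ and $a\in S_{i,b}$, we can add $a'$, add $a''$, and remove $a'$ if it was new, all without changing $w_y$.

Suppose that some block $\nu$ has $\phi_\nu(i,x)\sim_i\phi_\nu(i,\pi x)$ for all $i$ and $x$, and all transpositions $\pi$ of the $m$ coordinates. By transitivity, the same holds for all permutations. Order $D$ arbitrarily, and define the symmetric operation $\phi^*(i,x)=\phi_\nu(i,\mathrm{sort}(x))$.

Each of the states $\phi_\nu(S^1,\dots,S^m)$ and $\phi^*(S^1,\dots,S^m)$ can be enlarged to their union by adding symbols equivalent to ones already present. They therefore have the same value of $w_y$. Hence $\Phi(\phi^*)=\Phi(\phi_\nu)$, and $\phi^*$ is the desired minimizer.

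*Otherwise the dimension is large.* Suppose instead that every block $\nu$ has some $i$, some $x_\nu$, and a transposition $\pi_\nu$ with
$$a=\phi_\nu(i,x_\nu)\not\sim_i a'=\phi_\nu(i,\pi_\nu x_\nu).$$
Reserve at most $kM$ blocks that together realize every symbol of each of $A_1,\dots,A_k$. Among the other blocks, some set $G$ shares the same triple $(i,a,a')$, where
$$|G|\ge\frac{N-kM}{kM^2}\ge\frac{K}{3dk^2M^5}-1 .$$

Let $y$, $b$, and $S$ witness $a\not\sim_ia'$, and put $B=S_{i,b}\setminus\{a,a'\}$. Let $c_0$, $c_1$, and $c$ be the values of $w_y$ when $S_{i,b}$ is replaced by $B\cup\{a\}$, $B\cup\{a'\}$, and $B\cup\{a,a'\}$, respectively. These three values are not all equal.

For $s\in\{0,1\}^G$, build a family $T^s$ as follows. Use reserved items to realize $B$ at $(i,b)$ and $S$ at every other position. Then add the items $(i,\pi_\nu^{s_\nu}x_\nu,\nu)$, for $\nu\in G$, at position $(i,b)$. For $t\in\{0,1\}^G$, let $v^t$ be the Bayes prediction obtained from $v$ by applying $\pi_\nu^{t_\nu}$ to the arguments in each block $\nu\in G$.

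On the item added from block $\nu$, the prediction $v^t$ equals $a$ if $s_\nu=t_\nu$, and $a'$ otherwise. The loss of $v^t$ on $(y,T^s)$ is therefore $c_0$ if $s=t$, is $c_1$ if $s=\mathbf 1-t$, and is $c$ otherwise.

Subtracting $c$ from every entry leaves a direct sum of $2^{|G|-1}$ nonzero $2\times2$ matrices. The loss matrix thus has rank at least $2^{|G|-1}-1$. All terms lie in the support of $P$, so Lemma 2 gives dimension at least $2^{|G|-1}-2\ge\beta$. This contradicts our assumption. ∎

### 4.4 Pairwise agreement suffices

The next lemma is the step that makes pairs special. It fails for infinite sets. Ordinary averaging on $[0,1]$ preserves the relation $x_1+x_2+x_3=1$, which contains $(1,0,0)$ but not $(0,0,0)$.

**Lemma 13.** Let $\mathcal A$ be a finite set, and let $w:\mathcal A\to\mathbb R$. Suppose that for $m=2,3$ there is a random symmetric map $\phi:\mathcal A^m\to\mathcal A$ with
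$$\mathbb E\,w(\phi(x_1,\dots,x_m))\le\frac1m\sum_tw(x_t)\quad\text{for all }x_1,\dots,x_m.$$
Let $R\subseteq\mathcal A^3$ be invariant under permuting coordinates, and closed under applying each of these maps coordinatewise. If $(a_0,z_0,z_0)\in R$, then $(x,x,x)\in R$ for some $x$ with $w(x)\le w(z_0)$.

**Proof.** Write the binary map as $\circ$. Below, "always" means for every outcome of positive probability.

*Making $w$ invariant under squaring.* This step is analogous to passing to a core (Thapper and Živný, 2016). Consider the Markov chain that moves from $x$ to $x\circ x$, with a fresh draw of $\circ$ at each step. Along this chain, $w$ is a supermartingale. Call $x$ *stable* if $w$ is constant on the elements reachable from $x$, including $x$ itself. The set $\mathcal A'$ of stable elements is closed under the chain. It is also reachable from every $x$, because the supermartingale inequality makes a reachable element of least weight stable.

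Apply the same random squaring maps to all of $\mathcal A$ until every element has entered $\mathcal A'$, and let $\theta$ be the composite map. By optional stopping, $\mathbb E\,w(\theta(x))\le w(x)$ for all $x$. Each outcome of $\theta$ preserves $R$.

Define $x*x'=\theta(x\circ x')$, with $\theta$ and $\circ$ independent. This is a random commutative operation on $\mathcal A'$ that preserves $R'=R\cap(\mathcal A')^3$. For $x,x'\in\mathcal A'$, it satisfies
$$\mathbb E\,w(x*x')\le\tfrac12\big(w(x)+w(x')\big),\qquad w(x*x)=w(x)\ \text{ always}.\tag{3}$$

*An extremal triple.* Let $(\zeta,\alpha)$ be the lexicographically least value of $(w(z),w(a))$ over all $(a,z,z)\in R'$. Applying $\theta$ to $(a_0,z_0,z_0)$ shows that such triples exist and that $\zeta\le w(z_0)$.

Suppose first that $\alpha\le\zeta$, and take an extremal triple $(a,z,z)$. Applying the ternary map to $(a,z,z)$, $(z,a,z)$, and $(z,z,a)$ gives $(x,x,x)\in R$ with $\mathbb E\,w(x)\le(\alpha+2\zeta)/3\le\zeta$. This proves the lemma. It remains to rule out $\alpha>\zeta$.

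*Ruling out $\alpha>\zeta$.* Let
$$U=\{(a,z,b,c):\ (a,z,z)\in R',\ (b,c,z)\in R',\ w(a)=\alpha,\ w(z)=\zeta\}.$$
Call an element of $U$ *descending* if $w(b)<\alpha$. If $\alpha>\zeta$, then descending elements exist, since we may take $(b,c)=(z,a)$.

For any element of $U$, combining $(b,c,z)$ with $(b,z,c)$ gives $(b*b,\,c*z,\,c*z)\in R'$. Since $w(b*b)=w(b)$, the choice of $(\zeta,\alpha)$ implies
$$w(c*z)\ge\zeta\ \text{ always, with strict inequality if the element is descending.}\tag{4}$$
By (3), it follows that $w(c)\ge\zeta$, again strictly for descending elements.

Let $\kappa>0$ be the largest value of $(\alpha-w(b))/(w(c)-\zeta)$ over descending elements. Then the function
$$\Delta(a,z,b,c)=w(b)-\alpha+\kappa\,(w(c)-\zeta)$$
is nonnegative on all of $U$. Among the descending elements with $\Delta=0$, choose one with $w(c)$ least.

Combining $(a,z,z)$ with itself and with $(b,c,z)$ shows that
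$$(a*a,\ z*z,\ a*b,\ z*c)\in U\quad\text{always}.$$
By (3), the expectation of $\Delta$ at this random element is at most $0$. Hence $\Delta=0$ there always. By (4) we always have $w(z*c)>\zeta$, so $\Delta=0$ forces $w(a*b)<\alpha$. The random element is therefore always descending, and minimality gives $w(z*c)\ge w(c)$ always. But (3) gives $\mathbb E\,w(z*c)\le\frac12(\zeta+w(c))<w(c)$, a contradiction. ∎

Now let $w=\sum_yp_yw_y$. A state is *$j$-wise intersecting* if, for every item $i$, any $j$ or fewer of the sets $S_{i,1},\dots,S_{i,d}$ have a common element. The following induction adapts the classical argument of Baker and Pixley (1975), with Lemma 13 in place of a majority operation.

**Lemma 14.** If $S$ is $2$-wise intersecting, then $\underline\Lambda^{\vec f}(p)\le w(S)$.

**Proof.** Suppose that $S$ is $j$-wise intersecting, where $2\le j<d$. Let $R$ consist of the triples of states $(S^1,S^2,S^3)$ such that
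$$\bigcap_{b\in B}S^{\chi(b)}_{i,b}\ne\varnothing$$
for every item $i$, every set $B$ of $j+1$ bits, and every surjection $\chi:B\to\{1,2,3\}$.

This relation is invariant under permuting coordinates. It is closed under the operations of Lemma 12, because an operation sends common elements to a common element. If $S^{\rm all}$ denotes the state with every entry equal to $D$, then $(S^{\rm all},S,S)\in R$, since $\chi$ assigns at most $j$ bits to $S$.

Lemma 13 now gives $(S',S',S')\in R$ with $w(S')\le w(S)$. As $j+1\ge3$, surjections $\chi$ exist, so $S'$ is $(j+1)$-wise intersecting. Repeating this step yields a $d$-wise intersecting state of weight at most $w(S)$. Part 3 of Lemma 11 completes the proof. ∎

### 4.5 Proof of Theorem 9

Let $v\in\mathcal V_Q^k$ be optimal for $\ell_Q^{\vec f}$ under $p$, and let $\phi$ be the random binary operation of Lemma 12. Choose sign vectors $s,s'$ with $s+s'=2v$, and put $S=\phi(Q(s),Q(s'))$. By the symmetry of $\phi$, exchanging $s_{i,b}$ with $s'_{i,b}$ does not change $S_{i,b}$. Thus $S$ does not depend on the choice of $s$ and $s'$.

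Given a label $y$, we may therefore take $s=y$ and $s'=-y$ on the zeros of $v$. Lemmas 11 and 12 then give
$$\mathbb E\,w_y(S)\le\tfrac12f_y(\{v\odot y<0\})+\tfrac12f_y(\{v\odot y\le0\})=\ell_Q^{\vec f}(v,y).$$
Hence some outcome of $\phi$ has $w(S)\le\underline\ell_Q^{\vec f}(p)$.

It remains to check that $S$ is $2$-wise intersecting. Fix an item $i$ and distinct bits $b,b'$. We claim that there are $q,q'\in Q$ whose midpoint agrees with $v_i$ on both bits.

Suppose a pattern $(\varepsilon,\varepsilon')$ occurs on these bits in no codeword. Then $(b,\varepsilon)\preceq(b',-\varepsilon')$, and so $\varepsilon v_{i,b}+\varepsilon'v_{i,b'}\le0$. Consequently, if $(v_{i,b},v_{i,b'})\ne(0,0)$, then every pattern agreeing with its nonzero entries occurs, and the claim holds. If both entries are zero, we need two opposite patterns. These exist, since otherwise one of the two bits would be constant on $Q$.

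By symmetry, $\phi(i,q,q')$ lies in both $S_{i,b}$ and $S_{i,b'}$. Lemma 14 now gives $\underline\Lambda^{\vec f}(p)\le w(S)\le\underline\ell_Q^{\vec f}(p)$. ∎

## 5 Safe abstention is possible exactly for median codes

Call $Q$ a *median code* if $\bar Q=Q$. This holds exactly when $Q$ is closed under the bitwise majority of three codewords (Schaefer, 1978). Binary codes and taxonomies are median codes. So is the one-hot code together with $-\mathbf 1$, which describes segmentation with an unscored background class. The one-hot code alone is not median, and neither are rankings of three or more alternatives.

We show that this property decides whether abstention can remain faithful to the original problem, in two senses. The first concerns schemes. Abstention is *never free* in $\Lambda$ if $\underline\Lambda^{\vec f}(p)>0$ whenever $\underline\ell^{\vec f}(p)>0$. The second makes no reference to schemes or to conditions (A1)–(A3).

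**Definition 15.** A *box* is a product $A_1\times\dots\times A_k$ of subsets of $Q$. It is *$\rho$-safe* for $p$ if it contains a Bayes prediction for $\ell^{\vec f}$, and all its elements have risk at most $\rho\,\underline\ell^{\vec f}(p)$. A surrogate is *$\rho$-safe* if, with some link to boxes, it is calibrated for the set of $\rho$-safe boxes.

**Proposition 16.** Suppose that $Q$ is not a median code, that $h\ge2$, and that $k\ge5h^2$. Then there is a collection $\vec f$ on $k$ items for which every $\rho$-safe convex surrogate with $\rho<h/2$ has dimension at least $2^{h^2}$.

The proof is in §A.2. Both it and the next proof use the following observation. If $Q$ is not median, choose $\mu\in\bar Q\setminus Q$. Let $B$ be a minimal set of bits such that no codeword agrees with $\mu$ on all of $B$. Since $\mu\in P_Q$ and no bit is constant, $|B|\ge3$. By minimality, for each $b\in B$ there is a codeword $q^b$ that differs from $\mu$ within $B$ only at $b$.

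**Theorem 17.** For every code $Q$, the following are equivalent.

1. $Q$ is a median code.
2. Abstention is never free in some subexponential scheme.
3. For some constant $\rho$, all collections $\vec f$ on $k$ items have $\rho$-safe convex surrogates of dimension $2^{o(k)}$.

In this case the pairwise Lovász hinge, of dimension $dk$, is $2$-safe, and $\underline\ell_Q^{\vec f}\ge\frac12\underline\ell^{\vec f}$.

**Proof.** Let $Q$ be median. Link $u$ to the box of completions of $\psi(u)$. By Proposition 6, this box is $2$-safe whenever $\psi(u)$ is optimal for $\ell_Q^{\vec f}$, and $\underline\ell^{\vec f}\le2\underline\ell_Q^{\vec f}$. Together with Theorem 5, this gives statements 2 and 3 and the final claim.

Now let $Q$ not be median. Statement 3 fails by Proposition 16. For statement 2, take $k=1$, let $p$ be uniform on the codewords $q^b$, and set
$$f_y(S)=|\{b\in S\cap B:y_b=\mu_b\}|.$$
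The prediction $\mu\in\mathcal V_Q$ has zero loss on every label, so $\underline\ell_Q^{\vec f}(p)=0$. By Corollary 10, every subexponential scheme has zero Bayes risk here as well. Yet every codeword differs from $\mu$ at some $b\in B$, and so has positive loss on $q^{b'}$ for $b'\ne b$. Hence $\underline\ell^{\vec f}(p)>0$. ∎

For one-hot codes, the last example is a one-vs-all loss. Thus a scheme for all one-vs-all losses in which abstention is never free cannot be subexponential. This includes the single-symbol target considered by Finocchiaro et al. (2025), and every restriction of the Lovász–Softmax to a fixed grid. By Theorem 9, polynomial dimension on $K$ items would require a menu of size $\Omega((K/\log K)^{1/5})$. Allowing unlabeled pixels, as in Corollary 7, is the smallest enlargement of the code that makes it median.

Our lower bounds concern exact calibration, and they use polymatroids that depend on the label. We leave open whether a scheme designed for one particular loss, such as mean Jaccard, can be tighter than $\ell_Q^{\vec f}$ in polynomial dimension.

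## Appendix A. Omitted Proofs

### A.1 Omitted proof from §2

**Proof of Lemma 2.** For each positive integer $t$, let $u_t$ minimize $L(u;p)+\|u\|_2^2/t$. By the subdifferential sum rule, there are subgradients $g_{t,y}$ of $L(\cdot,y)+\|\cdot\|_2^2/t$ at $u_t$ with $\sum_{y\in\Sigma}p_yg_{t,y}=0$. The subspace
$$H_t=\Big\{q\in\mathbb R^\Sigma:\sum_yq_yg_{t,y}=0\Big\}$$
contains $p$ and has codimension at most $n$. For every distribution $q\in H_t$, the point $u_t$ minimizes the regularized risk. Hence
$$L(u_t;q)\le L(u;q)+\|u\|_2^2/t\quad\text{for all }u.\tag{5}$$
Taking $q=p$ and $u=0$ shows that $L(u_t,y)$ is bounded in $t$ for each $y\in\Sigma$.

Pass to a subsequence along which $\psi(u_t)$ is a constant $r$, and the spaces $H_t$ have constant dimension and converge to a subspace $H$. Then $p\in H$. Any distribution $q\in H$ with support $\Sigma$ is a limit of distributions $q_t\in H_t$. By (5) and boundedness, $\limsup_tL(u_t;q)\le L(u;q)$ for every $u$. Calibration now gives $r\in\gamma(q)$, which proves part 1.

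For part 2, let $v\in\gamma(p)$. The linear function $q\mapsto\sum_yq_y(\ell(v,y)-\ell(r,y))$ is nonnegative on a neighborhood of $p$ in $H$, and it vanishes at $p$. It therefore vanishes on $H$. Every row of the matrix thus lies in $\ell(r,\cdot)+H^\perp$, and $\dim H^\perp\le n$. ∎

### A.2 Omitted proof from §5

**Proof of Proposition 16.** Take $\mu$ and $B$ as in §5, and split $B$ into three nonempty *slots*. A codeword *uses* a slot if it differs from $\mu$ somewhere in that slot. Every codeword uses some slot, and for each slot some codeword uses only that slot.

*Predictions as vertex covers.* Form a hypergraph with vertices $x_a$, $x'_c$, and $z_{ac}$ for $a,c\in[h]$, together with $t_j^0$ and $t_j^1$ for $j\in[h^2]$. Its edges are
$$\{x_a,x_{a'}\}\ (a\ne a'),\qquad\{x'_c,x'_{c'}\}\ (c\ne c'),\qquad\{x_a,x'_c,z_{ac}\},\qquad\{t_j^0,t_j^1\}.$$
There are at most $3h^2$ edges. Assign one item to each edge, and distribute its three slots so that each vertex of the edge owns at least one.

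For a prediction $r$, let $U(r)$ be the set of vertices that own a used slot. Then $U(r)$ is a vertex cover, and every vertex cover contains $U(r)$ for some $r$.

*The losses.* Let $W$ be a set of vertices that contains no edge. For each edge, choose a codeword that uses only a slot owned by a vertex outside $W$. The resulting label $y$ agrees with $\mu$ on all slots owned by $W$. Let $f(S)=1$ if $S$ meets one of those slots, and $f(S)=0$ otherwise. Then $f$ is a polymatroid, and $f(\mathrm{mis}(r,y))$ indicates whether $U(r)$ meets $W$.

We use two kinds of sets $W$. Each singleton $\{x_a\}$, $\{x'_c\}$, and $\{z_{ac}\}$ has weight $1$. Each set
$$W_{acs}=\{x_a,x'_c\}\cup\{t_j^{s_j}:j\in[h^2]\},\qquad s\in\{0,1\}^{h^2},$$
has weight $1/(h^22^{h^2})$. There are at most $4h^22^{h^2}\le2^{2h^2}$ sets in total. At least $2h^2$ items remain, and we use them to give these sets distinct labels. All other labels receive the zero polymatroid. Let $p$ be proportional to the weights.

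A vertex cover contains at least $2h-1$ of the singleton vertices, and it avoids at most one set $W_{acs}$. For each $(a,c,s)$, some $U(r)$ contains exactly $2h-1$ singleton vertices and avoids $W_{acs}$. Before normalization, the Bayes risk is therefore at most $2h$.

*The lower bound.* Suppose that a $\rho$-safe surrogate has dimension less than $2^{h^2}$. Let the box $A$ and the subspace $H$ be given by Lemma 2 at $p$.

Fix $(a,c)$. By counting dimensions, $H$ contains a nonzero vector $\xi$ supported on the $2^{h^2}$ labels of the sets $W_{acs}$. We may assume that $\xi$ has a positive entry. For small $\epsilon>0$, the box $A$ is $\rho$-safe for the distribution proportional to $p+\epsilon\xi$.

Under this distribution the singletons still have equal weights, and the heaviest non-singleton sets all have the form $W_{acs}$ for our fixed $(a,c)$. Every Bayes prediction avoids one of them. It must then use the slot of $z_{ac}$ in the item $\{x_a,x'_c,z_{ac}\}$. Hence the factor of $A$ at that item contains a codeword using this slot.

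These items are distinct for distinct pairs $(a,c)$. Since $A$ is a product, it contains a prediction $r$ with every $z_{ac}$ in $U(r)$. The risk of $r$ under $p$ is at least $h^2$ before normalization. As $A$ is $\rho$-safe for $p$, we conclude that $\rho\ge h/2$. ∎
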